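# Compaction and Approximation Techniques for Graph Embeddings in Meshes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms, $d$-dimensional arrangement, VLSI placement, spreading metrics, excluded minors.

## Abstract

We study one-to-one embeddings of an $n$-node weighted graph in the $d$-dimensional mesh that minimize total edge length, for fixed $d\ge2$.

We show that any $k^d$ points of $\mathbf Z^d$ can be mapped onto the mesh of side $k$ by a random bijection that stretches every distance by $O(1)$ in expectation. The bijection can be sampled in polynomial time. The deterministic version of this statement, a question of Feige, is known to be false. It follows that embedding a graph in the smallest mesh that holds it costs only a constant factor more than embedding it in the infinite lattice. The previous bound on this ratio was $O(\log n)$.

For graphs that exclude a fixed minor, we give a randomized $O((\log n)^{1/d})$ approximation algorithm that runs in quasi-polynomial time. The best published factor is $O(\log n)$, in polynomial time.

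We also show that the optimal cost can exceed the spreading metric bound by a factor of $\Omega(\sqrt{\log n/\log\log n})$ on planar graphs of treewidth two. Thus the $O(\log\log n)$ bound of Rao and Richa on this gap for planar graphs holds only in dimension one.

## 1 Introduction

We describe new techniques for $d$-dimensional arrangement, the version of minimum linear arrangement in which nodes are placed on a mesh instead of a line. The $n$ nodes of a weighted graph must go to distinct lattice points, so that the weighted sum of the edge lengths is small. The case $d=2$ is the basic model of placement in VLSI design. In the *unbounded* problem all of $\mathbf Z^d$ may be used. In the *bounded* problem the nodes must fit in a mesh of side $\lceil n^{1/d}\rceil$. Throughout, $d\ge2$ is fixed, and constants may depend on it.

Rao and Richa [20] gave an $O(\log n)$ approximation on the line, and an $O(\log\log n)$ approximation for graphs with an excluded minor. They named embeddings in meshes among the problems that their method did not reach.

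One operation that is free on the line is *compaction*: closing the gaps between nodes lengthens no edge. Feige asked whether a set of $k^2$ lattice points in the plane can likewise be mapped onto the $k\times k$ mesh with bounded stretch. Dymond, Kaluža and Kopecká [9] showed that the answer is no, in every dimension $d\ge2$.

Our main result is that the answer is yes for *expected* stretch, which is what matters for total edge length. More generally, any $n$ lattice points can be mapped onto any $n$ lattice points of diameter $D$ with expected stretch $O(D/n^{1/d})$ (Theorem 2.1). Hence the bounded and unbounded problems have the same optimum, and the same randomized approximability, up to a constant factor. This remains true if the mesh has arbitrary obstacles and the $n$ free points form a constant fraction of it.

We then turn to graphs that exclude a fixed minor, such as planar graphs. We give a randomized quasi-polynomial time $O((\log n)^{1/d})$ approximation algorithm for both problems (Theorem 5.5). For $d\ge3$ such a factor cannot be proved by comparison with the spreading metric bound, because that bound can be off by $\Omega(\sqrt{\log n/\log\log n})$ on planar graphs (Theorem 5.6).

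### 1.1 Previous Work

Hansen [16] gave an $O(\log^2n)$ approximation for $d$-dimensional arrangement. Even, Naor, Rao and Schieber [10] obtained $O(\log n\log\log n)$ using spreading metrics. Rotter and Vygen [21] combined that method with the tree embeddings of [11] to obtain $O(\log n)$. They also showed that the proof of the $O(\sqrt{\log n})$ factor claimed in [6] is invalid. We know of no better published factor, even for planar graphs in quasi-polynomial time. On the line, the factor for general graphs is now $O(\sqrt{\log n})$ [17].

Gupta and Sidiropoulos [14, Section 1.2] raised the comparison between the bounded and unbounded optima. They observed that the ratio is $O(\log n)$ and that no better bound was known. Dymond [8] studied Feige's question for random point sets, and showed that logarithmic stretch suffices with high probability. In our setting the point set is arbitrary and the map is random.

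### 1.2 Overlays and reserves

Compaction rests on two ideas. The first is that a full mesh is flexible: it can be mapped onto *any* set of the same size and comparable diameter with constant expected stretch. We use the least-squares assignment, which is the gradient of a convex function as in Brenier's theorem [5], and therefore has bounded variation [1]. A random cyclic shift spreads that variation evenly over the edges of the mesh.

The second idea is to manufacture such a mesh from a small part of the input. We cut the input into pieces and set aside a random $\lambda$ fraction of them as a *reserve*. The other pieces are dilated and laid on top of each other at random offsets, which nearly fills the target. The reserve is compacted recursively and then spread over the remaining holes. A pair of points enters the reserve with probability about $\lambda$, and then suffers an extra factor of about $\lambda^{-1/d}$. Since $d\ge2$, the product is small and the recursion converges.

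The overlay overflows in a few places. We isolate these by a Calderón–Zygmund decomposition, bounding its extent as in the Marcinkiewicz integral [22]. Memoryless radii, as in Bartal's partitions [3], keep the cost of all its boundaries constant when summed over the scales.

### 1.3 Overview

Section 2 defines the problems and states the compaction theorem. Section 3 treats the case where the input is a mesh, and Section 4 gives the general algorithm. Section 5 contains both results on graphs with excluded minors.

## 2 The Problems

We write $[k]=\{0,\dots,k-1\}$. The symbols $\|\cdot\|$ and $|\cdot|$ denote the maximum norm and the Euclidean norm. Lengths and diameters in $\mathbf Z^d$ refer to $\|\cdot\|$; another norm would change only the constants.

### 2.1 Minimum $d$-Dimensional Arrangement

Let $G(V,E)$ have $n$ nodes and nonnegative edge weights $w$. An *arrangement* is an injection $f:V\to\mathbf Z^d$. Its *cost* is $\sum_{uv\in E}w(uv)\|f(u)-f(v)\|$. Let $\mathrm{OPT}(G)$ be the minimum cost, and let $\mathrm{OPT}_T(G)$ be the minimum subject to $f(V)\subseteq T$. The bounded problem has $T=[\lceil n^{1/d}\rceil]^d$.

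### 2.2 Compaction

A random map $F$ on a set $S\subseteq\mathbf Z^d$ has *expected stretch* $L$ if $\mathbf E\|F(u)-F(v)\|\le L\|u-v\|$ for all $u,v\in S$. Expected stretches multiply when independent maps are composed.

**Theorem 2.1** *Fix $d\ge2$. Let $S$ and $T$ be $n$-point subsets of $\mathbf Z^d$, where $T$ has diameter $D$. In polynomial time one can sample a bijection from $S$ to $T$ with expected stretch $O(D/n^{1/d})$.*

The bound is tight when $S$ is a mesh and $T$ is a dilated copy of it. Applying the theorem to the image of an arrangement gives the following.

**Corollary 2.2** *For every $n$-node graph $G$ and every $n$-point set $T\subseteq\mathbf Z^d$ of diameter $D$,*
$$\mathrm{OPT}(G)\le \mathrm{OPT}_T(G)\le O(D/n^{1/d})\,\mathrm{OPT}(G).$$
*In particular, an $\alpha$ approximation algorithm for either the bounded or the unbounded problem gives a randomized $O(\alpha)$ approximation algorithm for the other.*

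## 3 Filling an Arbitrary Target

For $m\ge1$ let $k=\lceil m^{1/d}\rceil$, so that $k\le2m^{1/d}$. Let $\beta(i)\in[k]^d$ be the vector of base-$k$ digits of $i$. The *standard mesh* on $m$ points is $B_m=\{\beta(0),\dots,\beta(m-1)\}$. Since $m>(k-1)^d\ge(k-d)k^{d-1}$, it contains $[k-d]^d$ when $k>d$.

**Lemma 3.1** *There is a constant $c_1$ such that, for every $m$-point set $T\subseteq\mathbf Z^d$ of diameter at most $D$, one can sample in polynomial time a bijection from $B_m$ to $T$ with expected stretch $c_1D/m^{1/d}$.*

**Proof:** Assume $m\ge2$, and translate $T$ so that it contains the origin. Compute a bijection $M:B_m\to T$ that maximizes $\sum_x\langle x,M(x)\rangle$. By duality for the assignment problem, there are numbers $\gamma_y$ such that, for each $x\in B_m$, the maximum in
$$\Phi(x)=\max_{y\in T}\,(\langle x,y\rangle-\gamma_y)$$
is attained at $y=M(x)$. This formula defines a convex function on $\mathbf R^d$, and $M(x)$ is a subgradient of it at $x$. With $e_1,\dots,e_d$ the unit vectors, put
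$$\Delta(x)=\sum_{j=1}^d\big(\Phi(x+2e_j)-2\Phi(x)+\Phi(x-2e_j)\big)\ \ge0 .$$

We claim that whenever $x$ and $x+e_i$ are in $B_m$,
$$\|M(x+e_i)-M(x)\|\le\Delta(x).\tag{1}$$
The function $\psi(z)=\Phi(x+z)-\Phi(x)-\langle M(x),z\rangle$ is convex and nonnegative. Its values at the points $\pm2e_j$ add up to $\Delta(x)$, so $\psi\le\Delta(x)$ on their convex hull. The vector $p=M(x+e_i)-M(x)$ is a subgradient of $\psi$ at $e_i$. Hence $\pm p_j\le\psi(e_i\pm e_j)-\psi(e_i)\le\Delta(x)$ for every $j$, which is (1).

Along a line of $[k]^d$ in direction $j$, the $j$th terms of $\Delta$ telescope to four differences of the form $\Phi(z+2e_j)-\Phi(z)$. Each has absolute value at most $2D$. Thus $\sum_{x\in[k]^d}\Delta(x)\le8dDk^{d-1}$.

Now take indices modulo $m$. For each $j$ we have $\beta(i+k^{j-1})=\beta(i)+e_j$ for all but at most $2k^{d-1}$ values of $i$. Therefore
$$\frac1m\sum_{i\in[m]}\|M(\beta(i+k^{j-1}))-M(\beta(i))\|\le\frac{(8d+2)Dk^{d-1}}m=O(D/m^{1/d}).\tag{2}$$

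Choose $s\in[m]$ uniformly, and map $\beta(i)$ to $M(\beta(i+s))$. One can get from $i$ to $i'$ in at most $d\|\beta(i)-\beta(i')\|$ steps of the form $\pm k^{j-1}$. After the shift by $s$, each step starts at a uniformly random index, so (2) bounds the expected length of its image. The triangle inequality finishes the proof. ■

## 4 The algorithm

By Lemma 3.1, it suffices to map every $n$-point set $S\subseteq\mathbf Z^d$ onto $B_n$ with constant expected stretch.

Fix $\lambda\in(0,1/4)$ with $4c_1\lambda^{1-1/d}\le1/4$. Let $A$ be a large integer, depending only on $d$ and $\lambda$, and let $k=\lceil n^{1/d}\rceil$. If $k\le2dA$, we return any bijection. Otherwise let $K=2^J$ be the power of two with $A\le k/K<2A$, and put
$$a=\lfloor(k-d)/K\rfloor,\qquad q=a^d .$$
Then $K>d$, and so $(1-2/A)k/K\le a<2A$. In particular $q\ge(A-2)^d$ and $qK^d\ge(1-2/A)^dn$. Also $K^d\le(2/A)^dn$. For $A$ large enough, we therefore have
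$$K^d\le\lambda n,\qquad \frac{(1-\lambda)n}{K^d}\le q-1-\frac{\lambda q}2 .\tag{3}$$

We regard $[K]^d$ as a torus, call its points *sites*, and write $\mathsf{dist}$ for the maximum-norm distance on the torus. Site $z$ owns the *block* $az+[a]^d$. The blocks are disjoint subsets of $B_n$, with $q$ points each. A *window* of side $2^j$ is a translate of $[2^j]^d$ on the torus. It is *dyadic* if the coordinates of the translation are multiples of $2^j$.

Each of the following steps uses fresh randomness.

1. *Cut.* Partition $\mathbf Z^d$ by a uniformly shifted grid of cubes of side $K$. The nonempty intersections of these cubes with $S$ are the *pieces*.

2. *Reserve.* List $S$ around a cycle so that every piece is consecutive, and choose a uniformly random arc of $\lceil\lambda n\rceil$ points. The reserve $R$ is the union of the pieces that meet the arc.

3. *Overlay.* For each other piece $P$, choose an independent uniform $s_P\in[K]^d$, and send each $u\in P$ to the site $z(u)=u+s_P\bmod K$. A window $C$ is *heavy* if it receives more than $q|C|$ points.

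4. *Mark.* For $1\le j\le J$, let $H_j$ be the union of all heavy windows of side $2^{j-1}$, dyadic or not. Draw independent integers $t_j\ge0$ with $\Pr[t_j\ge i]=2^{-i}$. Mark each dyadic window $Q$ of side $2^j$ with $\mathsf{dist}(Q,H_j)\le t_j2^j$. *Select* the maximal marked windows.

5. *Place.* At a site outside the selected windows, put the points received at distinct positions of its block. For a selected window $Q$, let $S_Q\subseteq S$ be the set of points it receives, *in their original positions*. Recursively map $S_Q$ onto a translate of $B_{|S_Q|}$ inside the blocks of $Q$.

6. *Fill.* Recursively map $R$ onto $B_{|R|}$. Then use Lemma 3.1 to map $B_{|R|}$ onto the unused positions of $B_n$.

By (3), a piece has at most $\lambda n$ points. Hence $\lambda n\le|R|\le3\lambda n$, and each piece is reserved with probability at most $2\lambda$. By (3) again, the whole torus is not heavy.

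The parent of a heavy dyadic window is always marked. So no selected window is heavy, and neither is any site outside the selected windows. A selected window of side $2^j$ thus receives at most $(a2^j)^d$ points, and its blocks form a cube of side $a2^j$. This shows that Step 5 can be carried out.

The recursive calls are on disjoint proper subsets of $S$. There are therefore fewer than $2n$ calls on nonempty sets in all, and the algorithm runs in polynomial time.

For the analysis, fix distinct $u,v\in S$ and let $\delta=\|u-v\|\ge1$. In the next two lemmas we condition on an outcome of Steps 1 and 2 in which $u$ and $v$ lie in the same unreserved piece $P$. Put
$$p_j=2^{-\mathsf{dist}(z(u),H_j)/2^j},$$
with $p_j=0$ if $H_j$ is empty. A window of side $2^j$ has diameter less than $2^j$. So, given the outcome of Step 3,
$$p_j/2\ \le\ \Pr[\text{the dyadic window of side $2^j$ containing $z(u)$ is marked}]\ \le\ 2p_j ,\tag{4}$$
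and these events are independent for different $j$.

**Lemma 4.1** *For $A$ large enough, $z(u)$ lies in a selected window with probability at most $1/4$.*

**Proof:** Let $N(z)$ count the points sent to $z$ by pieces other than $P$. A piece sends at most one point to each site. So $N(z)$ is a sum of independent indicators, whose mean $\mu$ does not depend on $z$. By (3), $\mu\le q-1-\lambda q/2$. The variance is at most $\mu$, so $\mathbf E|N(z)-\mu|\le\sqrt q$.

Call a window $C$ *crowded* if $\sum_{z\in C}N(z)>(q-1)|C|$. Every heavy window is crowded. On a crowded window, $\sum_{z\in C}|N(z)-\mu|\ge\lambda q|C|/2$.

Scan the crowded windows in order of decreasing side, keeping each one that is disjoint from those already kept. Let $C_1,C_2,\dots$ be the windows kept, and let $s_i$ be the side of $C_i$. They are disjoint, so
$$\mathbf E\sum_i|C_i|\le\frac{2K^d}{\lambda\sqrt q}.\tag{5}$$

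Let $D_i=\mathsf{dist}(z(u),C_i)$ and $y_i=2^{-D_i/(4s_i)}$. We claim that, given Step 3, the probability in the lemma is at most $8\sum_iy_i$. This is trivial if some $D_i<2s_i$, so assume that $D_i\ge2s_i$ for all $i$.

A crowded window of side $s$ meets some $C_i$ with $s_i\ge s$. Its distance from $z(u)$ is then at least $D_i-s_i\ge D_i/2$. Summing over the possible sides $s=s_i/2^l$ gives
$$\sum_jp_j\le\sum_i\sum_{l\ge0}y_i^{2^l}\le\sum_i\frac{y_i}{1-y_i}\le4\sum_iy_i ,$$
since $y_i\le2^{-1/2}$. The claim now follows from (4).

The site $z(u)$ is uniform and independent of $N$. At most $(2t+3)^d|C_i|$ sites are within distance $(t+1)s_i$ of $C_i$. Hence
$$\mathbf E[y_i\mid N]\le\frac{|C_i|}{K^d}\sum_{t\ge0}(2t+3)^d2^{-t/4}.$$
By (5), the probability is $O(1/(\lambda\sqrt q))$, with a constant that depends only on $d$. As $q\ge(A-2)^d$, this is at most $1/4$ for large $A$. ■

Let $\mathrm{side}(u)$ be the side of the selected window containing $z(u)$, or $1$ if there is none. Let $\mathcal E$ be the event that no selected window contains both $z(u)$ and $z(v)$.

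**Lemma 4.2** $\mathbf E[\mathrm{side}(u)\,\mathbf 1_{\mathcal E}]\le1+4d\delta$.

**Proof:** Condition on the differences $s_{P'}-s_P$ for all unreserved pieces $P'$. The vector $s_P$ is still uniform, and changing it translates the whole overlay. Since $H_j$ was defined using all windows, it is translated too. So the numbers $p_j$ are now fixed.

Suppose that $\mathcal E$ holds and $\mathrm{side}(u)=2^j$ with $j\ge1$. Then the dyadic windows of side $2^j$ separate $z(u)$ from $z(v)$. This has probability at most $d\delta/2^j$ over the choice of $s_P$. Moreover, among the dyadic windows containing $z(u)$, the one of side $2^j$ is marked and no larger one is. Since (4) holds for every value of $s_P$, the expectation is at most
$$1+\sum_{j=1}^J2^j\cdot\frac{d\delta}{2^j}\cdot2p_j\prod_{i>j}\Big(1-\frac{p_i}2\Big)=1+4d\delta\Big(1-\prod_{i=1}^J\Big(1-\frac{p_i}2\Big)\Big).$$
■

**Lemma 4.3** *The bijection $F$ returned by the algorithm has expected stretch $L=(40d+12)A$.*

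**Proof:** We use induction on $n$. If $k\le2dA$, any bijection has stretch at most $2dA$. Otherwise we split $\mathbf E\|F(u)-F(v)\|$ into four contributions.

*The points are in different pieces.* This has probability at most $d\delta/K$, and all distances in $B_n$ are at most $k$. The contribution is at most $2dA\delta$.

*They are in the same reserved piece.* This has probability at most $2\lambda$. By induction and Lemma 3.1, the contribution is at most
$$2\lambda\cdot\frac{c_1k}{(\lambda n)^{1/d}}\cdot L\delta\le4c_1\lambda^{1-1/d}L\delta\le L\delta/4 .$$

*They are in the same unreserved piece and the same selected window.* By Lemma 4.1 and induction, the contribution is at most $L\delta/4$.

*They are in the same unreserved piece and $\mathcal E$ holds.* Then
$$\|F(u)-F(v)\|\le a\big(\|z(u)-z(v)\|+\mathrm{side}(u)+\mathrm{side}(v)\big).$$
We have $z(u)-z(v)=u-v$ unless the pair wraps around the torus, which has probability at most $d\delta/K$. Thus $\mathbf E\|z(u)-z(v)\|\le(d+1)\delta$. By Lemma 4.2, applied to both points, the contribution is at most $2A(9d+3)\delta$.

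The total is at most $(20d+6)A\delta+L\delta/2=L\delta$. ■

Theorem 2.1 follows by composing the maps of Lemmas 4.3 and 3.1.

## 5 Graphs with Excluded Minors

In this section $G$ has no $K_r$ minor, for a fixed $r\ge3$ on which constants may also depend. We assume that $n$ is large and that the weights sum to $1$, so that $\mathrm{OPT}=\mathrm{OPT}(G)\ge1$. By adding bridges of weight zero, we may assume that $G$ is connected.

Fix an optimal arrangement $f^*$. After deleting empty coordinate hyperplanes, its image lies in $\Gamma=[n]^d$.

We use two earlier results. The first is the algorithm of [21], stated for weighted graphs in [14]. In polynomial time, it arranges any $m$-node graph $G'$ in $[\lceil m^{1/d}\rceil]^d$ at cost $O(\log m)\,\mathrm{OPT}(G')$. The second is a special case of a theorem of Cohen-Addad, Le, Pilipczuk and Pilipczuk.

**Theorem 5.1 ([7])** *Given a connected $n$-node $K_r$-minor-free graph $G$ with edge lengths in the interval $[1,n]$, a randomized polynomial time algorithm constructs a graph $H$ with edge lengths, with $V\subseteq V(H)$, and with treewidth $(\log n)^{O(1)}$. For all $u,v\in V$, we have $\mathsf{dist}_H(u,v)\ge\mathsf{dist}_G(u,v)$ always, and $\mathbf E\,\mathsf{dist}_H(u,v)\le2\,\mathsf{dist}_G(u,v)$.*

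### 5.1 Hub Trees

**Definition 5.2** *A* hub tree *is a rooted tree whose vertices $\nu$ carry disjoint sets $X_\nu$ of* hubs*. Every node of $G$ is a hub. Each edge $uv\in E$ is assigned a hub $s(uv)$, held by a common ancestor of the tree vertices that hold $u$ and $v$. (A vertex counts as its own ancestor.) The* hub cost *of a map $g$ from the hubs to $\Gamma$ is*
$$\sum_{uv\in E}w(uv)\big(\|g(u)-g(s(uv))\|+\|g(s(uv))-g(v)\|\big).$$

We would like to apply Theorem 5.1 to the edge lengths of $f^*$, which are unknown. We search for suitable lengths instead, following the exchange of lengths and capacities used by Räcke [19] and by Andersen and Feige [2].

**Lemma 5.3** *In expected polynomial time one can compute a list of hub trees, each with at most $h=O(\log n/\log\log n)$ levels and with all $|X_\nu|\le(\log n)^{O(1)}$. For one of them, $f^*$ extends to a map of hub cost at most $16\,\mathrm{OPT}$.*

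**Proof:** We first build one tree from given lengths $\ell\in[1,n]^E$. Run the algorithm of Theorem 5.1 until $\sum w(uv)\,\mathsf{dist}_H(u,v)\le4\langle w,\ell\rangle$. Each attempt succeeds with probability at least $1/2$. Compute a tree decomposition of $H$ of polylogarithmic width [4].

In any $m$-node subgraph of $H$, removing $O(\log n)$ bags leaves components with at most $m/\log n$ nodes each. To see this, repeatedly remove a lowest bag whose subtree holds more than $m/\log n$ remaining nodes, and discard that subtree. Apply this to $H$, let the removed nodes be the hubs of the root, and recurse on the components. As $H$ has polynomial size, the resulting tree has $O(\log n/\log\log n)$ levels.

For $uv\in E$, take a shortest $u$–$v$ path in $H$, and let $s(uv)$ be a node of it that is removed first. This defines a hub tree.

For a hub $s$, let $\pi(s)$ be a node of $V$ nearest to $s$ in $H$. Then $\mathsf{dist}_G(u,\pi(s))\le2\,\mathsf{dist}_H(u,s)$ for every $u\in V$. Route each edge $uv$ along shortest paths of $G$, from $u$ to $\pi(s(uv))$ and on to $v$. Let $c(e)$ be the total weight routed over $e$, counted with multiplicity. The vector $y=c-8w$ satisfies
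$$\langle y,\ell\rangle\le0,\qquad|y|\le2n+8\le10n .$$

Let $\ell^*(uv)=\|f^*(u)-f^*(v)\|$, so that $\ell^*\in[1,n]^E$. The map $f^*\circ\pi$ extends $f^*$ and has hub cost at most $\langle c,\ell^*\rangle$. If this exceeds $16\,\mathrm{OPT}$, call the tree *bad*. For a bad tree, $\langle y,\ell^*\rangle\ge1$.

Now add the tree to the list, replace $\ell$ by $\ell+y/(100n^2)$, clip each coordinate to $[1,n]$, and repeat. Clipping does not increase the distance to $\ell^*$. So each bad tree decreases $|\ell-\ell^*|^2$ by at least $2/(100n^2)-1/(100n^2)$. This quantity is initially at most $n^4$. Hence the first $100n^6+1$ trees cannot all be bad. ■

### 5.2 The Algorithm

We run the following procedure on every tree in the list and keep the cheapest result. We analyze it on a tree for which $f^*$ extends as in Lemma 5.3.

For a tree vertex $\nu$, let $U_\nu$ be the set of hubs held by its ancestors, and let $V_\nu$ be the set of nodes of $G$ held in its subtree. We solve a linear program of the kind used in [15]. For each $\nu$ it has a probability distribution $x_\nu$ on the maps $\sigma:U_\nu\to\Gamma$, subject to two conditions.

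1. *Consistency:* If $\nu'$ is a child of $\nu$, then the marginal of $x_{\nu'}$ on $U_\nu$ is $x_\nu$.

2. *Load:* Let $\nu(v)$ be the tree vertex holding $v$. For every $\nu$, every $\sigma:U_\nu\to\Gamma$ and every $z\in\Gamma$,
$$\sum_{v\in V_\nu}\ \sum_{\sigma'\text{ extends }\sigma,\ \sigma'(v)=z}x_{\nu(v)}(\sigma')\le x_\nu(\sigma).\tag{6}$$

The objective is the expected hub cost. It is linear, because each term involves two hubs in a common set $U_\nu$. The extension of $f^*$ gives a feasible solution of value at most $16\,\mathrm{OPT}$. The program has size $n^{(\log n)^{O(1)}}$.

We sample a map $g$ from the root down. Given the restriction $g_\nu$ of $g$ to $U_\nu$, each child $\nu'$ independently draws $g_{\nu'}$ from $x_{\nu'}$ conditioned on $g_\nu$. Every $g_\nu$ then has law $x_\nu$, so
$$\mathbf E\sum_{uv\in E}w(uv)\|g(u)-g(v)\|\le16\,\mathrm{OPT}.\tag{7}$$

The map $g$ need not be injective. We bound its load by an induction on exponential moments, as in [12].

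**Lemma 5.4** *Fix $u,v\in V$, and condition on $g_{\nu(u)}$ and $g_{\nu(v)}$. For any nonempty finite $Q\subseteq\mathbf Z^d$ and any $q>0$, the probability that more than $q|Q|$ nodes of $G$ are mapped into $Q$ is at most $e^{2-q/(2h)}$.*

**Proof:** Let $Y_\nu$ be the number of nodes of $V_\nu$ mapped into $Q$, divided by $|Q|$. By (6), $y_\nu=\mathbf E[Y_\nu\mid g_\nu]\le1$. The variable $Y_\nu$ is the sum of a term determined by $g_\nu$ and the variables $Y_{\nu'}$ of the children. A *partial sum at $\nu$* is obtained by omitting any set of children.

Put $\theta_i=1/(2h-i)$, so that $e^{\theta_{i-1}}-1\le\theta_i$. We show by induction on $i$ that, if $\nu$ has height at most $i\le h$, then every partial sum $Y$ at $\nu$ satisfies
$$\mathbf E[e^{\theta_0Y}\mid g_\nu]\le\exp\big(\theta_i\,\mathbf E[Y\mid g_\nu]\big).\tag{8}$$
This is clear at a leaf. For a child $\nu'$, the induction hypothesis and $0\le y_{\nu'}\le1$ give
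$$\mathbf E[e^{\theta_0Y_{\nu'}}\mid g_\nu]\le\mathbf E[e^{\theta_{i-1}y_{\nu'}}\mid g_\nu]\le1+\theta_i\,\mathbf E[y_{\nu'}\mid g_\nu]\le\exp\big(\theta_i\,\mathbf E[Y_{\nu'}\mid g_\nu]\big).$$
The children are conditionally independent, so multiplying these bounds gives (8). The right side of (8) is at most $e^{1/h}$.

The conditioning in the lemma fixes $g_\nu$ at the vertices of two root paths, at most $2h$ in all. At each such vertex, take the partial sum that omits the children on these paths. These partial sums are conditionally independent, and they add up to $Y_{\rm root}$. Thus the conditional expectation of $e^{Y_{\rm root}/(2h)}$ is at most $e^2$, and Markov's inequality applies. ■

Take $q=\lceil4h\ln\ln n\rceil=O(\log n)$. The bound in Lemma 5.4 is then at most $\varepsilon=e^2/\ln^2n$. Let $a=\lceil2q^{1/d}\rceil$ and $J=\lceil\log_2n\rceil$.

Shift the dyadic cubes of $\mathbf Z^d$ of sides $1,2,\dots,2^J$ by a uniform vector in $[2^J]^d$. Call a cube $Q$ *overloaded* if $g$ maps more than $q|Q|$ nodes into it. No cube of side $2^J$ is overloaded. A maximal overloaded cube $Q$ therefore has a parent that is not overloaded, and holds at most $2^dq|Q|\le a^d|Q|$ nodes.

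As in Section 4, give each lattice point $z$ the block $az+[a]^d$. Put each node $v$ outside the overloaded cubes at its own position in the block of $g(v)$. For each maximal overloaded cube, use the algorithm of [21] to arrange the subgraph induced by its nodes inside its blocks. Call the resulting arrangement $f$. Finally, use Theorem 2.1 to map the image of $f$ onto $B_n$.

**Theorem 5.5** *Fix $d\ge2$ and $r$. For a weighted $n$-node $K_r$-minor-free graph $G$, the algorithm runs in expected quasi-polynomial time and returns an arrangement in $[\lceil n^{1/d}\rceil]^d$ of expected cost $O((\log n)^{1/d})\,\mathrm{OPT}(G)$.*

**Proof:** The final compaction loses a constant factor, so it suffices to bound the cost of $f$.

The edges inside maximal overloaded cubes cost, in total, $O(\log n)$ times what they cost in $f^*$. By Lemma 5.4, a given edge is of this kind with probability at most $(J+1)\varepsilon$. Their expected cost is thus $O(\mathrm{OPT})$.

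Any other edge $uv$ has length at most $a(\|g(u)-g(v)\|+\mathrm{side}(u)+\mathrm{side}(v))$. Here $\mathrm{side}(u)$ is the side of the maximal overloaded cube containing $g(u)$, or $1$ if there is none.

Condition on $g_{\nu(u)}$ and $g_{\nu(v)}$. The cubes of side $2^j$ separate $g(u)$ from $g(v)$ with probability at most $d\|g(u)-g(v)\|/2^j$. For every shift, the cube of that side containing $g(u)$ is overloaded with probability at most $\varepsilon$. So $\mathrm{side}(u)$ contributes at most $1+(J+1)\varepsilon d\|g(u)-g(v)\|$ in expectation, and the same holds for $v$. By (7), and since $\sum w\le\mathrm{OPT}$, these edges have expected cost $O(a)\,\mathrm{OPT}$. ■

### 5.3 The Spreading Metric Bound

The relaxation used in [10, 21] assigns nonnegative lengths $\ell$ to the edges. It minimizes the *volume* $\sum_ew(e)\ell(e)$ subject to
$$\sum_{v\in U}\mathsf{dist}_\ell(u,v)\ge\gamma\,(|U|-1)^{1+1/d}\qquad\text{for all }u\in U\subseteq V,\tag{9}$$
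where $\gamma>0$ is a constant. For $d=1$ and planar $G$, the optimal cost is within $O(\log\log n)$ of the minimum volume [20].

**Theorem 5.6** *For each fixed $d\ge2$ there are arbitrarily large weighted planar graphs of treewidth two for which $\mathrm{OPT}$ is $\Omega(\sqrt{\log n/\log\log n})$ times the minimum volume subject to (9).*

We use a variant of the diamond graphs [13, 18]. Let $b\ge2$ be an integer, and put $\rho=(2b)^{4d}$, $\eta=1/(2b^2)$ and $r_0=\rho^{b^2}$. Start with one *active* edge of length $r_0$ and weight $1$. In each of $b^2$ rounds, replace every active edge, of length $r$ and weight $\omega$ say, as follows.

- Join its ends by $b^d$ internally disjoint paths of length $r$, with all edge weights $\omega/b^d$. The first and last edges of each path have length $\eta r$ and are inactive. Between them lie $(1-2\eta)\rho$ active edges of length $r/\rho$. This number is even.
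- Attach $(r/b)^d$ leaves to the middle node of each path, by inactive edges of length $r/b$ and weight $\omega/(br^d)$.

The final graph is planar and has treewidth two. The paths have the same volume as the edge they replace, and the leaves add at most $r_0/b^2$ per round. So the volume is at most $2r_0$.

For a replaced edge $e$ of length $r$, let $I(e)$ be the set of nodes created for $e$ and its descendants. It consists of the $r^d$ leaves of $e$ and a remaining *core*. By induction the core has at most
$$b^d\rho\,\big(1+2(r/\rho)^d\big)\le3b^dr^d/\rho\le(\eta r)^d$$
nodes, and $|I(e)|\le2r^d$. Hence $\log n=\Theta(b^2\log b)$.

**Lemma 5.7** *A set $U$ of nodes with diameter $\Delta\ge1$ has $O(\Delta^d)$ elements, with a constant independent of $b$.*

**Proof:** Let $e$ be a replaced edge of length $r$. Its core is at distance at least $\eta r$ from all nodes outside $I(e)$, and its leaves are at distance at least $r/2$ from them. So
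$$U\not\subseteq I(e)\quad\text{implies}\quad|U\cap I(e)|\le2\min(2\Delta,r)^d .\tag{10}$$
This settles the case where $U$ contains an end of the initial edge.

Otherwise let $e$ be the shortest replaced edge with $U\subseteq I(e)$, and let $r$ be its length. Two leaves of $e$ are at distance $2r/b$ if they are on the same path, and at least $r$ if they are not. So $U$ contains at most $\Delta^d$ leaves of $e$.

If $\Delta\ge\eta r$, the core also has at most $\Delta^d$ nodes. If $\Delta<\eta r$, then $U$ lies along a single path of $e$. Writing $r'=r/\rho\ge1$, it contains at most $1+\Delta$ nodes of that path, and it meets $I(e')$ for at most $2+\Delta/r'$ edges $e'$ of the path. By (10) these edges contribute at most $2(2+\Delta/r')\min(2\Delta,r')^d=O(\Delta^d)$ nodes. ■

All lengths are at least $1$. By Lemma 5.7, the $i$th nearest node to any node is at distance $\Omega(i^{1/d})$. So a constant multiple of our lengths satisfies (9), and Theorem 5.6 follows from the next lemma.

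**Lemma 5.8** *Every arrangement $f$ of this graph has cost $\Omega(br_0)$.*

**Proof:** Let $Mr_0$ be the cost of $f$ in the Euclidean norm. Orient each path like the edge it replaces.

Define random edges $e_0,\dots,e_{b^2}$, starting with the initial edge. If $e_i$ is active, choose one of its paths uniformly, and choose $e_{i+1}$ on that path with probability proportional to length. Otherwise let $e_{i+1}=e_i$. A path edge of length $r$ and weight $\omega$ is reached with probability $\omega r/r_0$.

If $e_i$ goes from $x$ to $x'$ and has length $r$, put $\xi_i=(f(x')-f(x))/r$. The $\xi_i$ form a martingale, and $\mathbf E|\xi_i|\le\mathbf E|\xi_{b^2}|\le M$.

For $i<b^2$, let $Z_i$ be the average length under $f$ of the leaf edges of $e_i$, divided by $r$. Put $Z_i=0$ if $e_i$ is inactive. The leaf edges cost $(r_0/b)\sum_i\mathbf EZ_i$ in total, so $\sum_i\mathbf EZ_i\le bM$.

Suppose that $i<b^2$ and $e_i$ is active, and let $o=(f(x)+f(x'))/2$. At most $(r/2+1)^d\le\frac9{16}r^d$ lattice points are within distance $r/4$ of $o$. So the $r^d$ leaves of $e_i$ have average distance at least $r/10$ from $o$. Summing along the first half of each path shows that the middle nodes have average distance at most $r\,\mathbf E[\,|\xi_{i+1}-\xi_i|\mid e_i]$ from $o$. Therefore
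$$\mathbf E[\,|\xi_{i+1}-\xi_i|\mid e_i]\ge1/10-Z_i .\tag{11}$$

Consider the convex function $\Psi(\xi)=\sqrt{b^2+|\xi|^2}$. For $|\xi|\le2b$, the eigenvalues of its Hessian are at least $b^2/\Psi^3\ge1/(12b)$. For $|\xi|\le b$ and all $y$, it follows that
$$\Psi(\xi+y)-\Psi(\xi)-\langle\nabla\Psi(\xi),y\rangle\ge\frac{|y|-1/20}{480b}.\tag{12}$$
Indeed, the left side is nonnegative and convex in $y$, and vanishes at $y=0$. It is at least $|y|/(480b)$ when $|y|=1/20$, and hence also for larger $|y|$.

The edge $e_i$ is active with probability $(1-1/b^2)^i\ge1/4$, and $|\xi_i|>b$ with probability at most $M/b$. We use (11) and (12) when $e_i$ is active and $|\xi_i|\le b$, and convexity otherwise. Since $b\le\Psi(\xi)\le b+|\xi|$, we obtain
$$M\ \ge\ \mathbf E\Psi(\xi_{b^2})-\Psi(\xi_0)\ \ge\ \frac1{480b}\Big(\frac{b^2}{20}\Big(\frac14-\frac Mb\Big)-bM\Big).$$
Rearranging gives $M=\Omega(b)$. ■

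Metrics of treewidth two embed in $\ell_1$ with constant distortion [13]. The gap therefore remains if the spreading metric is required to be an $\ell_1$ metric or a metric of negative type.

## 6 Conclusion

We showed that, in every fixed dimension, the empty space in an arrangement can be removed at a constant factor in cost. An approximation algorithm for meshes may therefore work in the infinite lattice, as ours does for graphs with an excluded minor.

That algorithm takes quasi-polynomial time, and we have not improved the factor for general graphs. Theorem 5.6 limits a relaxation and is not a hardness result. It leaves open whether some other method achieves a factor of $(\log\log n)^{O(1)}$ for planar graphs in the plane.

## References

[1] G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbf R^n$. *Mathematische Zeitschrift*, 230, 1999.

[2] R. Andersen and U. Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631, 2009.

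[3] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proceedings of FOCS*, 1996.

[4] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *Journal of Algorithms*, 18, 1995.

[5] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44, 1991.

[6] M. Charikar, K. Makarychev, and Y. Makarychev. A divide and conquer algorithm for $d$-dimensional arrangement. In *Proceedings of SODA*, 2007.

[7] V. Cohen-Addad, H. Le, M. Pilipczuk, and M. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. In *Proceedings of FOCS*, 2023.

[8] M. Dymond. Lipschitz constant $\log n$ almost surely suffices for mapping $n$ grid points onto a cube. arXiv:2010.15073, 2020.

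[9] M. Dymond, V. Kaluža, and E. Kopecká. Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant. *Geometric and Functional Analysis*, 28, 2018.

[10] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM*, 47, 2000.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.

[12] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian. On approximating degree-bounded network design problems. *Algorithmica*, 84, 2022.

[13] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 24, 2004.

[14] A. Gupta and A. Sidiropoulos. Minimum $d$-dimensional arrangement with fixed points. arXiv:1307.6627, 2013.

[15] A. Gupta, K. Talwar, and D. Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. In *Proceedings of STOC*, 2013.

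[16] M. Hansen. Approximation algorithms for geometric embeddings in the plane with applications to parallel processing problems. In *Proceedings of FOCS*, 1989.

[17] A. Janfaza and M. Qaempanah. Approximating static and offline dynamic minimum linear arrangement. arXiv:2612.36378, 2026.

[18] I. Newman and Y. Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete and Computational Geometry*, 29, 2003.

[19] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *Proceedings of STOC*, 2008.

[20] S. Rao and A. W. Richa. New approximation techniques for some ordering problems. In *Proceedings of SODA*, 1998.

[21] D. Rotter and J. Vygen. $d$-dimensional arrangement revisited. *Information Processing Letters*, 113, 2013.

[22] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
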